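# Reverse Smoothing Removes the Condition Number from the Leading Sample Complexity of Decentralized Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly smoothed minimax algorithms add a convex proximal term in the primal variable and a concave one in the dual variable. This paper asks what happens when the dual term is convex too. For nonconvex-strongly-concave problems with condition number $\kappa$, we show that this change of sign removes $\kappa$ from the leading term of the sample complexity. Our single-loop algorithm on $K$ workers finds a point with gradient norm at most $\epsilon$ using $O(\epsilon^{-3}/K)$ samples per worker, plus explicit terms of order $\epsilon^{-2}$. The best previous leading term carries a factor $\kappa^{3/2}$, even on a single machine. More generally, for every $\theta\in[1,\kappa]$, the algorithm reaches primal gradient norm $\epsilon$ and dual gradient norm $\epsilon/\sqrt\theta$ with leading term $O(\theta^{3/2}\epsilon^{-3}/K)$. A matching lower bound holds for arbitrary randomized algorithms. The primal and dual learning rates are equal, and the auxiliary variables are never communicated. No second-order smoothness or concavity of individual samples is assumed.

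## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(x,y),\tag{1}$$

where worker $k$ observes stochastic gradients of $f^{(k)}$ and exchanges vectors with its neighbors. The average $f$ may be nonconvex in $x$ and is $\mu$-strongly concave in $y$. We write $L$ for the smoothness constant, $\kappa=L/\mu$, and $\Phi(x)=\max_yf(x,y)$.

Smoothing has substantially reduced the cost of this problem. The algorithm Smoothed²-DSGDAM (Anonymous) applies variance-reduced descent ascent to

$$f(x,y)+\frac{\gamma_1}{2}\|x-\hat x\|^2-\frac{\gamma_2}{2}\|y-\hat y\|^2,\qquad\gamma_1,\gamma_2>0,\tag{2}$$

while the auxiliary variables $\hat x,\hat y$ follow $x,y$. It lowers the dependence on the condition number from $\kappa^3$ to $\kappa^{3/2}$, and it needs only the Polyak–Łojasiewicz (PL) condition in $y$. On a single machine, VR-SPDE (H. Zhang et al., 2026) needs $O(\kappa^{3/2}\epsilon^{-3})$ samples both for *game stationarity*, $\|\nabla f\|\le\epsilon$, and for stationarity of $\Phi$. For the latter criterion this rate is optimal among zero-respecting algorithms (S. Zhang et al., 2026; Song & Xu, 2026).

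These lower bounds do not cover game stationarity. The guarantee of Smoothed²-DSGDAM is also stronger than game stationarity, because it controls $\|\nabla_xf\|^2+\kappa\|\nabla_yf\|^2$. Moreover, when $f$ is already strongly concave, the choice $\gamma_2>0$ is not needed to give (2) a saddle point. This suggests the following question.

*Can a negative dual smoothing parameter remove the factor $\kappa^{3/2}$ once the weight $\kappa$ on the dual gradient is dropped, and what is the exact cost of each intermediate weight?*

Table 1: Leading term of the total number of samples over all workers, with $L$, the noise level and the initial gap treated as constants. A pair $(\epsilon_1,\epsilon_2)$ gives the tolerances for $\nabla_xf$ and $\nabla_yf$. The spectral gap is $1-\lambda$. **N-SCV**: nonconvex-strongly-concave. **N-PL**: nonconvex-PL.

| Result | Setting | Class | Criterion | Samples |
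|---|---|---|---|---|
| DM-HSGD (Xian et al., 2021) | decentralized | N-SCV | $\nabla\Phi$ | $O(\kappa^3(1-\lambda)^{-2}\epsilon^{-3})$ |
| DREAM (Chen et al., 2024) | decentralized | N-SCV | $\nabla\Phi$ | $O(\kappa^3\epsilon^{-3})$ |
| Smoothed²-DSGDAM | decentralized | N-PL | $(\epsilon,\epsilon/\sqrt\kappa)$ | $O(\kappa^{3/2}(1-\lambda)^{-2}\epsilon^{-3})$ |
| VR-SPDE | single machine | N-SCV | $(\epsilon,\epsilon)$ | $O(\kappa^{3/2}\epsilon^{-3})$ |
| S. Zhang et al. (2026) | single machine | N-SCV | $\nabla\Phi$ | $\Omega(\kappa^{3/2}\epsilon^{-3})$ |
| **This paper** | decentralized | N-SCV | $(\epsilon,\epsilon)$ | $\Theta(\epsilon^{-3})$ |
| **This paper** | decentralized | N-SCV | $(\epsilon,\epsilon/\sqrt\theta)$ | $\Theta(\theta^{3/2}\epsilon^{-3})$ |

Informally, a recursive gradient estimator costs the length of the path it follows divided by the square of its accuracy. The factor $\kappa^{3/2}$ therefore has two sources.

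**Challenge-1: How to tolerate a dual gradient error of size $\epsilon$?** Such an error displaces the dual solution by $\epsilon/\mu$, which can corrupt the primal direction. Asking for accuracy $\epsilon/\sqrt\kappa$ avoids this, at the cost of a factor $\kappa$.

**Challenge-2: How to avoid paying for the path of the dual variable?** Even after primal smoothing, the dual solution can move $\sqrt\kappa$ times faster than $\hat x$. Following it costs another factor $\sqrt\kappa$.

We address both challenges with the algorithm Reverse-DSGDAM.

- **Algorithm design.** We take $\gamma_2=-\mu/2$. Both auxiliary variables then descend one envelope, whose gradient is the full gradient of $f$ at the smoothed saddle point. An estimation error only shifts the argument of this envelope. The expensive part of the estimator follows the auxiliary variables, and a cheap correction transfers it to the iterates.
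- **Convergence analysis.** We determine the leading sample complexity for every weight $\theta\in[1,\kappa]$, up to absolute constants. At $\theta=1$ it equals the optimal complexity of stochastic nonconvex minimization. It has linear speedup in $K$ and does not depend on the graph. For finite sums with $N$ components, the same proof improves the game-stationarity coefficient $\kappa\sqrt N$ to $\sqrt N+\kappa^2$ when $\kappa\le\sqrt N$.

## 2 Related Works

### 2.1 Stochastic Minimax Optimization

Zhang et al. (2020) introduced smoothed descent ascent, and Yang et al. (2022) analyzed its stochastic version under the PL condition. Zheng et al. (2023) smoothed both variables. Our potential function is adapted from these works. With $\gamma_2>0$, the saddle value of (2) is the saddle envelope studied by Grimmer et al. (2020), and optimizing it is again a minimax problem.

Replacing a minimax problem by a minimization in both variables is not new. Hu et al. (2024) use a forward-backward envelope for this purpose, and Dong et al. (2026) run gradient descent on another merit function. We use an envelope that absorbs estimation errors exactly, which is what yields the improved sample complexity.

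Variance reduction gave the rates $O(\kappa^3\epsilon^{-3})$ (Luo et al., 2020) and $O(\kappa^{3/2}\epsilon^{-3})$ (H. Zhang et al., 2026). For finite sums, Khan & Xu (2026) obtain $O(N+\kappa\sqrt N\epsilon^{-2})$ for game stationarity. For $\kappa\le\sqrt N$, Zhou (2026) proves that this order is optimal for $\nabla\Phi$ among zero-respecting algorithms, up to logarithms.

Our estimator combines STORM (Cutkosky & Orabona, 2019) with a reference point, as in SVRG (Johnson & Zhang, 2013) and its nested version (Zhou et al., 2018). Our lower bound applies the quadratic lifting of S. Zhang et al. (2026), with a different coupling strength, to the hard instances of Arjevani et al. (2023).

### 2.2 Decentralized Stochastic Minimax Optimization

Xian et al. (2021), Chen et al. (2024) and Mancino-Ball et al. (2023) combine variance reduction with gradient tracking. The last of these also uses extra gossip rounds at initialization, as we do. Topology-independent leading terms are known for minimization (Xin et al., 2021).

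Smoothed²-DSGDAM is the closest algorithm to ours. It runs STORM along the iterates and communicates the auxiliary variables to control their disagreement. In our algorithm, that disagreement is bounded by the disagreement of the iterates without any communication.

## 3 Method

### 3.1 Problem Setup

Write $z=(x,y)$. Worker $k$ has access to an unbiased estimator $\nabla f^{(k)}(z;\xi)$ of $\nabla f^{(k)}(z)$. It may be any random vector field satisfying the moment bounds below. Samples are independent across draws and workers.

**Assumption 3.1.** *(Smoothness) For all $k,z,z'$, $\ \mathbb E\|\nabla f^{(k)}(z;\xi)-\nabla f^{(k)}(z';\xi)\|^2\le L^2\|z-z'\|^2$.*

**Assumption 3.2.** *(Strong concavity) Each $f(x,\cdot)$ is $\mu$-strongly concave, and $\Phi^*=\inf\Phi>-\infty$.*

**Assumption 3.3.** *(Variance) For all $k,z$, $\ \mathbb E\|\nabla f^{(k)}(z;\xi)-\nabla f^{(k)}(z)\|^2\le\sigma^2$, where $\sigma>0$.*

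**Assumption 3.4.** *(Communication graph) The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\|W-\mathbf 1\mathbf 1^\top/K\|\le\lambda<1$. One multiplication by $W$ is one communication round.*

The local functions need not be concave in $y$ or similar to each other. A bar denotes an average over workers. For a fixed $\theta\in[1,\kappa]$, define

$$M=\operatorname{diag}(3L\,I,\tfrac\mu2I),\qquad D=\operatorname{diag}(I,\theta I),\qquad J=\operatorname{diag}(I,-I),$$

with blocks corresponding to $x$ and $y$. Let $\|v\|_M^2=\langle v,Mv\rangle$ and $\|v\|_\theta^2=\|v_x\|^2+\theta\|v_y\|^2$. We measure the starting point $z_0$ by a number $\Delta$ satisfying

$$\Phi(x_0)-\Phi^*+\frac1L\|\nabla_xf(z_0)\|^2+\frac1\mu\|\nabla_yf(z_0)\|^2\le\Delta.\tag{3}$$

### 3.2 Reverse-DSGDAM

Taking $\gamma_1=3L$ and $\gamma_2=-\mu/2$ in (2) gives the *reversely smoothed* function and its envelope:

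$$F(z;w)=f(z)+\tfrac12\|z-w\|_M^2,\qquad G(w)=\min_x\max_yF(x,y;w).\tag{4}$$

The function $F$ is $2L$-strongly convex in $x$ and $(\mu/2)$-strongly concave in $y$. It therefore has a unique saddle point $z^*(w)$.

**Proposition 3.5.** *The envelope satisfies $G\ge\Phi^*$ and*

$$\nabla G(w)=M(w-z^*(w))=\nabla f(z^*(w)),\qquad |G(w+\omega)-G(w)-\langle\nabla G(w),\omega\rangle|\le\|\omega\|_M^2.$$

Thus moving $w$ toward $z^*(w)$ decreases $G$ in both blocks, and a small $\nabla G$ gives a game-stationary point. With $\gamma_2>0$, the dual block would increase the envelope.

For Challenge-1, observe that any error vector $e$ satisfies

$$\nabla_zF(z;\hat z)+e=\nabla_zF(z;\hat z-M^{-1}e).\tag{5}$$

An inexact step at center $\hat z$ is an exact step at the shifted center $w=\hat z-M^{-1}e$. We prove descent at $w$, in the spirit of perturbed iterate analysis (Mania et al., 2017). The shift may be large. After initialization, however, the factor $1/\mu$ multiplies only the variance of its martingale increments.

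For Challenge-2, we split

$$\nabla f^{(k)}(z)=\nabla f^{(k)}(\hat z)+\big(\nabla f^{(k)}(z)-\nabla f^{(k)}(\hat z)\big)$$

and estimate the two parts by separate recursions $m$ and $d$. Only $m$ is exposed to the noise level $\sigma$. It follows $\hat z$, whose movement is paid for by the decrease of $G$. The recursion $d$ follows the faster iterates, but it involves only gradient differences and costs $O(\epsilon^{-2})$ samples.

---

**Algorithm 1** Reverse-DSGDAM on worker $k$ (the superscript $(k)$ is omitted)

**Input:** $\eta,\beta,\rho,\hat\rho>0$, batch sizes $b,B$, and an integer $R\ge0$. Set $\Lambda=\beta DM$.

**Initialization:** All workers start at $z_0$, with $\hat z_0=z_0$ and $d_0=0$. Let $m_0$ be the mean of $B$ stochastic gradients at $z_0$. Set $u_0=m_0$ and $p_0=\sum_j(W^R)_{kj}u_0^{(j)}$.

**For** $t=0,\dots,T-1$:

1. Descent ascent: $z_{t+1}=\sum_jW_{kj}z_t^{(j)}-\eta Jp_t$.
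2. Local auxiliary update: $\hat z_{t+1}=\hat z_t+\Lambda(z_t-\hat z_t)$.
3. Draw $b$ fresh samples, and let $\psi_t(\cdot)$ be their mean stochastic gradient.
4. Reference gradient: $m_{t+1}=(1-\hat\rho)\big(m_t-\psi_t(\hat z_t)\big)+\psi_t(\hat z_{t+1})$.
5. Correction: $d_{t+1}=(1-\rho)\big(d_t-\psi_t(z_t)+\psi_t(\hat z_t)\big)+\psi_t(z_{t+1})-\psi_t(\hat z_{t+1})$.
6. Smoothed gradient: $u_{t+1}=m_{t+1}+d_{t+1}+M(z_{t+1}-\hat z_{t+1})$.
7. Gradient tracking: $p_{t+1}=\sum_jW_{kj}p_t^{(j)}+u_{t+1}-u_t$.

**Output:** $\bar z_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

---

## 4 Convergence Analysis

We use a mean-square form of the criterion of Yang et al. (2022). In the theorems and corollaries, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

**Definition 4.1.** *A random point $z$ is $(\epsilon_1,\epsilon_2)$-stationary if $\mathbb E\|\nabla_xf(z)\|^2\le\epsilon_1^2$ and $\mathbb E\|\nabla_yf(z)\|^2\le\epsilon_2^2$.*

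**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumptions 3.1–3.4 and (3) hold, that $\theta\in[1,\kappa]$, and that*

$$\eta L\le\min\Big\{c(1-\lambda)^2,\frac{c^2Kb}{\kappa}\Big\},\qquad\beta=\frac{c\eta}{\kappa},\qquad\rho=\frac{\beta\theta\mu}{2},\qquad\hat\rho=\frac{(\theta L\beta)^2}{cKb}.\tag{6}$$

*Let $H_0=\frac1K\sum_k\mathbb E\|p_0^{(k)}-\bar p_0\|^2$. Then Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar z_t)\|_\theta^2=O\Big(\frac{\Delta}{\beta T}+\frac{\sigma^2}{\mu KB\beta T}+\frac{\theta\sigma^2}{KB}+\frac{\theta\hat\rho\sigma^2}{Kb}+\frac{\kappa H_0}{(1-\lambda)^4T}\Big).\tag{7}$$

*The same bound holds with $\bar z_t$ replaced by the iterate of a uniformly random worker.*

We have $H_0\le\lambda^{2R}\big(\sigma^2+\frac1K\sum_k\|\nabla f^{(k)}(z_0)\|^2\big)$. In the corollaries, $R$ is chosen so that $H_0\le(1-\lambda)^2L\Delta$. These initial rounds use no samples, and their number does not depend on $\epsilon$.

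**Corollary 4.3.** *Let $\epsilon^2\le L\Delta$. In Theorem 4.2, take $b=1$ and*

$$\eta L=\min\Big\{c(1-\lambda)^2,\frac{c^2Kb}{\kappa},\frac{\kappa Kb\,\epsilon}{\theta^{3/2}\sigma}\Big\},\qquad B=\Big\lceil\frac{\kappa\sigma^2}{K\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{\Delta}{\beta\epsilon^2}\Big\rceil.\tag{8}$$

*Then the output is $(O(\epsilon),O(\epsilon/\sqrt\theta))$-stationary, and the number of samples per worker is*

$$O\left(\frac{\theta^{3/2}L\Delta\sigma}{K\epsilon^3}+\frac{\kappa^2L\Delta+\kappa\sigma^2}{K\epsilon^2}+\frac{\kappa L\Delta}{(1-\lambda)^2\epsilon^2}\right).\tag{9}$$

*With Chebyshev gossip and $b=\lceil(\kappa+\theta^{3/2}\sigma/(\kappa\epsilon))/K\rceil$, the same conclusion holds without the factor $(1-\lambda)^{-2}$ in (9). This version uses $O\big(\kappa L\Delta/(\sqrt{1-\lambda}\,\epsilon^2)\big)$ communication rounds after initialization.*

**Corollary 4.4.** *Let each $f^{(k)}$ be an average of $N$ components, sampled uniformly, and drop Assumption 3.3. Set $m_0=\nabla f^{(k)}(z_0)$. Replace Step 4 by the PAGE update (Li et al., 2021), using independent coins:*

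$$m_{t+1}=\begin{cases}\nabla f^{(k)}(\hat z_{t+1})&\text{with probability }\hat\rho,\\ m_t+\psi_t(\hat z_{t+1})-\psi_t(\hat z_t)&\text{otherwise.}\end{cases}$$

*For $\epsilon^2\le L\Delta$ and the parameters in Appendix D, the output is $(O(\epsilon),O(\epsilon/\sqrt\theta))$-stationary. The expected number of component gradients per worker is*

$$O\left(N+\Big(\theta\sqrt{N/K}+\frac{\kappa^2}{K}+\frac{\kappa}{(1-\lambda)^2}\Big)\frac{L\Delta}{\epsilon^2}\right).$$

The first term of (9) cannot be improved. In the next theorem an algorithm may be randomized and may communicate without restriction. It evaluates each fresh sample at no more than $q$ points, chosen before that sample is drawn. Here $q$ is any fixed integer; Algorithm 1 has $q=4$.

**Theorem 4.5.** *There is an absolute constant $c'>0$ with the following property. Let $\kappa\ge8$, $\theta\in[1,\kappa]$, and*

$$0<\epsilon\le c'\sqrt\theta\,\min\{\sigma/\kappa,\ L\Delta/\sigma\}.$$

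*Any algorithm that returns an $(\epsilon,\epsilon/\sqrt\theta)$-stationary point on every instance satisfying Assumptions 3.1–3.3 and (3), in every dimension, needs a total budget of $\Omega(\theta^{3/2}L\Delta\sigma/\epsilon^3)$ samples.*

**Remark 4.6.** The first term of (9) dominates once

$$\epsilon\le\theta^{3/2}\min\Big\{\frac{\sigma}{\kappa^2},\ \frac{L\Delta}{\kappa\sigma},\ \frac{(1-\lambda)^2\sigma}{K\kappa}\Big\}.$$

The improvement over earlier work begins before this threshold. For $K=\theta=1$ and constant $L,\Delta,\sigma$, our bound is $O(\epsilon^{-3}+\kappa^2\epsilon^{-2})$. It is at most $O(\kappa^{3/2}\epsilon^{-3})$ whenever $\epsilon\le\kappa^{-1/2}$. That is the entire range in which the latter rate improves on the rate $O(\kappa\epsilon^{-4})$ available without variance reduction (H. Zhang et al., 2026). The output at $\theta=1$ need not satisfy $\|\nabla\Phi\|\le\epsilon$, so there is no conflict with the lower bounds for that criterion.

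**Remark 4.7.** The gradient terms in (3) can be removed by a warm start. Let $z'$ be the saddle point of $f+\frac{3L}2\|x-x_0\|^2$. Then $\nabla_yf(z')=0$ and $\Phi(x')+\|\nabla_xf(z')\|^2/(6L)\le\Phi(x_0)$. Hence the left side of (3), evaluated at $z'$, is at most $6(\Phi(x_0)-\Phi^*)$. Approximating $z'$ is a strongly-convex-strongly-concave problem, and the accuracy required does not depend on $\epsilon$.

All proofs are in Appendices A–E.

## 5 Conclusion

Reversing the dual smoothing term turns the auxiliary dynamics into a minimization and turns estimation errors into shifts of the proximal center. The resulting leading sample complexity is $\Theta(\theta^{3/2}L\Delta\sigma\epsilon^{-3})$. For strongly concave problems at high accuracy, the factor $\kappa^{3/2}$ is therefore exactly the cost of placing weight $\kappa$ on the squared dual gradient.

The results do not extend to the whole PL class, since the maximum in (4) is infinite when the dual solution set is unbounded. The algorithm requires a lower bound on $\mu$. We do not claim that the $\epsilon^{-2}$ terms or the communication bound are optimal.

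## References

- Anonymous. Doubly smoothed decentralized stochastic minimax optimization algorithm. ICLR submission.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199, 2023.
- L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. AISTATS, 2024.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
- M. Dong, Y. Yao, J. Zhang. Obtaining game-stationary points for smooth nonconvex-nonconcave minimax problems via first-order methods. arXiv:2609.32970, 2026.
- B. Grimmer, H. Lu, P. Worah, V. Mirrokni. The landscape of the proximal point method for nonconvex-nonconcave minimax optimization. arXiv:2006.08667, 2020.
- X. Hu, K.-C. Toh, S. Wang, N. Xiao. A minimization approach for minimax optimization with coupled constraints. arXiv:2408.17213, 2024.
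- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- M. Khan, Y. Xu. A variance reduced framework for nonconvex-nonconcave stochastic minimax problems with extended Kurdyka–Łojasiewicz property. arXiv:2602.20357, 2026.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
- L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS, 2020.
- G. Mancino-Ball, M. Khan, Y. Xu. Variance-reduced accelerated methods for decentralized stochastic double-regularized nonconvex strongly-concave minimax problems. arXiv:2307.07113, 2023.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.
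- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662, 2026.
- W. Xian, F. Huang, Y. Zhang, H. Huang. A faster decentralized algorithm for nonconvex minimax problems. NeurIPS, 2021.
- R. Xin, U. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. ICML, 2021.
- J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.
- H. Zhang, M. Zhang, Z. Xu, Y.-H. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747, 2026.
- J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.
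- S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
- T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet, J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. NeurIPS, 2023.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
- Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.

## A The Structure of the Proof for Theorem 4.2

Appendix B bounds the gradients by the consensus and estimation errors. Appendix C bounds these errors by a small multiple of the total movement, and bounds the movement by the gradients and the errors. Appendix D combines the inequalities.

### A.1 Terminologies

Assume $c\le1/500$. The symbol $\lesssim$ hides absolute constants that do **not** depend on $c$. Sums over $t$ run from $0$ to $T-1$ unless indicated otherwise.

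Put $\tau=\eta L$. From (6), we have $\Lambda=\operatorname{diag}(3L\beta I,\rho I)$, $\rho=c\tau\theta/(2\kappa^2)$ and $\hat\rho=c\theta^2\tau^2/(\kappa^2Kb)$. In particular, $\hat\rho/\rho=2\theta\tau/(Kb)\le2c^2$. These identities give

$$\hat\rho\le\rho\le3L\beta\le3c^2,\qquad\theta\beta^2\le\frac{\eta^2}{\kappa},\qquad\frac{\kappa\hat\rho}{(1-\lambda)^4}\le\frac\theta K.\tag{10}$$

For a family $a=(a^{(k)})_k$ of random vectors, let $[a]^2=\frac1K\sum_k\mathbb E\|a^{(k)}\|^2$ and $a^\perp=(a^{(k)}-\bar a)_k$. Then $[\cdot]$ is a norm, and $[a]^2=\mathbb E\|\bar a\|^2+[a^\perp]^2$.

We use the following case of Young's convolution inequality. If nonnegative numbers satisfy $\alpha_{t+1}\le\ell\alpha_t+\nu_t$ with $0\le\ell<1$, then

$$\sum_{t=0}^T\alpha_t^2\le\frac1{(1-\ell)^2}\Big(\alpha_0^2+\sum_t\nu_t^2\Big).\tag{11}$$

The errors of the two estimators are

$$r_t^{(k)}=m_t^{(k)}-\nabla f^{(k)}(\hat z_t^{(k)}),\qquad s_t^{(k)}=d_t^{(k)}-\nabla f^{(k)}(z_t^{(k)})+\nabla f^{(k)}(\hat z_t^{(k)}).$$

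Their innovations are $\hat\zeta_t=r_{t+1}-(1-\hat\rho)r_t$ and $\zeta_t=s_{t+1}-(1-\rho)s_t$. Initially, $s_0=0$, $\mathbb E\bar r_0=0$, $[r_0]^2\le\sigma^2/B$ and $\mathbb E\|\bar r_0\|^2\le\sigma^2/(KB)$.

Define the shifted center, the smoothed gradient there, and the consensus bias by

$$w_t=\bar{\hat z}_t-M^{-1}(\bar r_t+\bar s_t),\qquad g_t=\nabla_zF(\bar z_t;w_t),\qquad\pi_t=\frac1K\sum_k\nabla f^{(k)}(z_t^{(k)})-\nabla f(\bar z_t).$$

By Jensen's inequality, each $\nabla f^{(k)}$ is $L$-Lipschitz, so $\mathbb E\|\pi_t\|^2\le L^2[z_t^\perp]^2$. Gradient tracking preserves $\bar p_t=\bar u_t$, and (5) gives $\bar u_t=g_t+\pi_t$. Hence

$$\bar z_{t+1}-\bar z_t=-\eta J(g_t+\pi_t),\qquad\bar{\hat z}_{t+1}-\bar{\hat z}_t=-\beta D\big(\nabla f(\bar z_t)-g_t+\bar r_t+\bar s_t\big).\tag{12}$$

The proof compares the following sums:

$$\begin{aligned}
&\text{gradients:}&&\mathcal N=\sum_t\mathbb E\|\nabla f(\bar z_t)\|_\theta^2,&&\mathcal R=\kappa\sum_t\mathbb E\|g_t\|^2,\\
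&\text{estimation:}&&\mathcal E=\theta\sum_t\mathbb E\big(\|\bar r_t\|^2+\|\bar s_t\|^2\big),&&\mathcal V=\frac\theta K\sum_t\Big(\frac{[\hat\zeta_t]^2}{\hat\rho}+\frac{[\zeta_t]^2}{\rho}\Big),\\
&\text{movement:}&&\mathcal D=\frac{\kappa}{\eta^2}\sum_t[z_{t+1}-z_t]^2,&&\hat{\mathcal D}=\frac1{\theta\beta^2}\sum_t[\hat z_{t+1}-\hat z_t]^2,\\
&\text{consensus:}&&\mathcal C=\frac\kappa{\eta^2}\sum_{t=0}^T[z_t^\perp]^2.
\end{aligned}$$

All are finite, because each update preserves finite second moments. Finally, let

$$\mathcal I=\frac\Delta\beta+\frac{\sigma^2}{\mu KB\beta}+\frac{T\theta\sigma^2}{KB}+\frac{T\theta\hat\rho\sigma^2}{Kb}+\frac{\kappa H_0}{(1-\lambda)^4}.$$

The bound (7) is the statement $\mathcal N\lesssim\mathcal I$.

### A.2 Function Properties

Let $F_d(y;w)=\min_xF(x,y;w)$, and define the potential

$$\mathcal P(z;w)=F(z;w)-2F_d(y;w)+2G(w).$$

For fixed $z=(x,y)$ and $w$, let $x^\dagger$ minimize $F(\cdot,y;w)$. Write $z^\dagger=(x^\dagger,y)$, $z^*=z^*(w)$, $g=\nabla_zF(z;w)$ and $g^\dagger=\nabla_yF(z^\dagger;w)$. Set

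$$a=g-2(0,g^\dagger),\qquad\hat a=M(w-z)+2M(z^\dagger-z^*).$$

**Lemma A.1.** *For all $\delta$ and $\omega$,*

$$\mathcal P(z+\delta;w+\omega)\le\mathcal P(z;w)+\langle a,\delta\rangle+\langle\hat a,\omega\rangle+5L\|\delta\|^2+4\|\omega\|_M^2.$$

*Proof.* Smoothness of $f$ gives

$$\Big|F(z+\delta;w+\omega)-F(z;w)-\langle g,\delta\rangle-\langle M(w-z),\omega\rangle-\tfrac12\|\delta-\omega\|_M^2\Big|\le\tfrac L2\|\delta\|^2.\tag{13}$$

Since $M\preceq3LI$, it follows that

$$F(z+\delta;w+\omega)\le F(z;w)+\langle g,\delta\rangle+\langle M(w-z),\omega\rangle+\tfrac72L\|\delta\|^2+\|\omega\|_M^2.\tag{14}$$

Next apply (13) at $z^\dagger$, where $\nabla_xF=0$, with increment $(v,\delta_y)$. Drop the nonnegative $y$-part of the $M$-norm and minimize over $v$. Since

$$\min_v\big\{\tfrac{3L}2\|v-\omega_x\|^2-\tfrac L2\|v\|^2\big\}=-\tfrac{3L}4\|\omega_x\|^2,$$

we obtain

$$F_d(y+\delta_y;w+\omega)\ge F_d(y;w)+\langle g^\dagger,\delta_y\rangle+\langle M(w-z^\dagger),\omega\rangle-\tfrac L2\|\delta_y\|^2-\tfrac14\|\omega\|_M^2.\tag{15}$$

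Finally, $G(w+\omega)\le\max_vF(z^*+(0,v);w+\omega)$. Strong concavity gives $F(z^*+(0,v);w)\le G(w)-\frac\mu4\|v\|^2$. Expanding in $\omega$,

$$\begin{aligned}G(w+\omega)&\le G(w)+\langle M(w-z^*),\omega\rangle+\tfrac12\|\omega\|_M^2+\max_v\big\{-\tfrac\mu4\|v\|^2-\tfrac\mu2\langle v,\omega_y\rangle\big\}\\&\le G(w)+\langle M(w-z^*),\omega\rangle+\|\omega\|_M^2.\end{aligned}\tag{16}$$

Combine (14), (15) and (16) with weights $1$, $-2$ and $2$. ∎

*Proof of Proposition 3.5.* Since $F\ge f$, we have $G\ge\Phi^*$. Inequality (16) bounds the remainder from above. For the lower bound, use $G(w+\omega)\ge F_d(y^*;w+\omega)$ and apply (15) at $z=z^*$ with $\delta=0$. These two bounds identify $\nabla G(w)=M(w-z^*)$. This equals $\nabla f(z^*)$ because $\nabla_zF(z^*;w)=0$. ∎

**Lemma A.2.** *The following bounds hold:*

1. $\langle a,Jg\rangle\ge\frac12\|g\|^2$ *and* $\|a\|\le2\|g\|$.
2. $\|\hat a-\nabla f(z)\|_\theta\le8\sqrt\kappa\,\|g\|$.
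3. $\mathcal P\ge\Phi^*$ *everywhere, and* $\mathcal P(z_0;z_0)\le\Phi^*+2\Delta$.

*Proof.* Strong convexity in $x$ gives $\|g_y-g^\dagger\|\le L\|x-x^\dagger\|\le\|g_x\|/2$. Since $a=Jg+(0,2(g_y-g^\dagger))$, we get $\|a\|\le2\|g\|$ and $\langle a,Jg\rangle\ge\|g\|^2-\|g_x\|\|g_y\|\ge\frac12\|g\|^2$. This proves part 1. The same estimate gives $\|g^\dagger\|^2\le\frac54\|g\|^2$.

For part 2, let $Q=2L\|x^\dagger-x^*\|^2+\frac\mu2\|y-y^*\|^2$. Strong monotonicity of $J\nabla_zF$ between $z^\dagger$ and $z^*$ yields

$$Q\le\|g^\dagger\|\,\|y-y^*\|\le\|g^\dagger\|\sqrt{2Q/\mu}.$$

Thus $Q\le\frac5{2\mu}\|g\|^2$. Since $\theta\mu\le L$,

$$\|M(z^\dagger-z^*)\|_\theta^2=9L^2\|x^\dagger-x^*\|^2+\tfrac{\theta\mu^2}4\|y-y^*\|^2\le\tfrac92LQ\le\tfrac{45}4\kappa\|g\|^2.$$

Now use $M(w-z)=\nabla f(z)-g$, $\ \|g\|_\theta\le\sqrt\kappa\|g\|$, and $1+\sqrt{45}<8$.

For part 3, the inequalities $F\ge F_d$ and $G\ge F_d$ give $\mathcal P\ge G\ge\Phi^*$. At $z=w=z_0$ we have $F=f(z_0)$. Strong convexity and strong concavity give

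$$F_d(y_0;z_0)\ge f(z_0)-\frac{\|\nabla_xf(z_0)\|^2}{4L},\qquad G(z_0)\le f(z_0)+\frac{\|\nabla_yf(z_0)\|^2}{\mu}.$$

Conclude with $f(z_0)\le\Phi(x_0)$ and (3). ∎

### A.3 Sampling Noise

Let $\mathbb E_t$ denote expectation conditional on everything before Step 3 of iteration $t$. Both $z_{t+1}$ and $\hat z_{t+1}$ are determined at that time.

**Lemma A.3.** *Under $\mathbb E_t$, the pairs $(\hat\zeta_t^{(k)},\zeta_t^{(k)})$ have mean zero and are independent across workers. In particular, $\mathbb E\|\bar{\hat\zeta}_t\|^2=[\hat\zeta_t]^2/K$ and $\mathbb E\|\bar\zeta_t\|^2=[\zeta_t]^2/K$. Moreover,*

$$\sum_t[\hat\zeta_t]^2\le\frac2b\big(L^2\theta\beta^2\hat{\mathcal D}+T\hat\rho^2\sigma^2\big),\qquad\sum_t[\zeta_t]^2\le\frac{5L^2}b\Big(\frac{\eta^2}\kappa\mathcal D+\theta\beta^2\hat{\mathcal D}\Big).\tag{17}$$

*Proof.* Fix a worker and let $\phi=\psi_t-\nabla f^{(k)}$. Steps 4 and 5 give

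$$\begin{aligned}\hat\zeta_t&=\phi(\hat z_{t+1})-\phi(\hat z_t)+\hat\rho\,\phi(\hat z_t),\\ \zeta_t&=\big(\phi(z_{t+1})-\phi(z_t)\big)-\big(\phi(\hat z_{t+1})-\phi(\hat z_t)\big)+\rho\big(\phi(z_t)-\phi(\hat z_t)\big).\end{aligned}$$

The mean-zero and independence claims follow. Assumptions 3.1 and 3.3 give $\mathbb E_t\|\phi(z)-\phi(z')\|^2\le L^2\|z-z'\|^2/b$ and $\mathbb E_t\|\phi(z)\|^2\le\sigma^2/b$. This proves the first bound in (17).

Since $\Lambda\succeq\rho I$, Step 2 gives $\rho\|z_t-\hat z_t\|\le\|\hat z_{t+1}-\hat z_t\|$. By Minkowski's inequality,

$$\mathbb E_t\|\zeta_t\|^2\le\frac{L^2}b\big(\|z_{t+1}-z_t\|+2\|\hat z_{t+1}-\hat z_t\|\big)^2.$$

Cauchy–Schwarz gives the second bound. ∎

## B Optimization Errors

**Lemma B.1.** $\ \mathcal N+\mathcal R\lesssim\mathcal I+\mathcal E+\mathcal V+\mathcal C$.

*Proof.* By (12) and the identity $M^{-1}=\beta D\Lambda^{-1}$,

$$w_{t+1}-w_t=-\beta Dv_t-M^{-1}(\bar{\hat\zeta}_t+\bar\zeta_t),$$

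where

$$v_t=\nabla f(\bar z_t)-g_t+(I-\hat\rho\Lambda^{-1})\bar r_t+(I-\rho\Lambda^{-1})\bar s_t.$$

By (10), the two diagonal matrices in this expression have entries in $[0,1]$.

Let $\mathcal P_t=\mathcal P(\bar z_t;w_t)$, and let $a_t,\hat a_t$ be the vectors of Appendix A.2 at $(\bar z_t,w_t)$. Apply Lemma A.1 and take $\mathbb E_t$. Terms linear in the innovations vanish. Using $\|Dv\|_M^2\le3L\|v\|_\theta^2$ and $M^{-1}\preceq\frac2\mu I$, we get

$$\mathbb E_t\mathcal P_{t+1}-\mathcal P_t\le A_t+\hat A_t+\frac8\mu\mathbb E_t\|\bar{\hat\zeta}_t+\bar\zeta_t\|^2,\tag{18}$$

where

$$A_t=-\eta\langle a_t,J(g_t+\pi_t)\rangle+5\tau\eta\|g_t+\pi_t\|^2,\qquad\hat A_t=-\beta\langle\hat a_t,Dv_t\rangle+12L\beta^2\|v_t\|_\theta^2.$$

By Lemma A.2(1) and $\tau\le1/80$,

$$A_t\le-\frac\eta2\|g_t\|^2+2\eta\|g_t\|\|\pi_t\|+\frac\eta8\big(\|g_t\|^2+\|\pi_t\|^2\big)\le-\frac\eta4\|g_t\|^2+9\eta\|\pi_t\|^2.\tag{19}$$

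Since $12L\beta\le1/2$, polarization gives $\hat A_t\le-\frac\beta2\|\hat a_t\|_\theta^2+\frac\beta2\|\hat a_t-v_t\|_\theta^2$. Lemma A.2(2) implies

$$\|\hat a_t\|_\theta^2\ge\tfrac12\|\nabla f(\bar z_t)\|_\theta^2-64\kappa\|g_t\|^2,\qquad\|\hat a_t-v_t\|_\theta\le9\sqrt\kappa\|g_t\|+\sqrt\theta\big(\|\bar r_t\|+\|\bar s_t\|\big).$$

Therefore

$$\hat A_t\le-\frac\beta4\|\nabla f(\bar z_t)\|_\theta^2+113\beta\kappa\|g_t\|^2+2\beta\theta\big(\|\bar r_t\|^2+\|\bar s_t\|^2\big).\tag{20}$$

Note that the estimation errors enter (20) with weight $\theta$ rather than $\kappa$.

At initialization, $w_0=z_0-M^{-1}\bar r_0$ and $\mathbb E\bar r_0=0$. Lemmas A.1 and A.2(3) give

$$\mathbb E\mathcal P_0-\mathbb E\mathcal P_T\le2\Delta+\frac{8\sigma^2}{\mu KB}.$$

Insert (19) and (20) into (18), take expectations, sum over $t$, and divide by $\beta$. Since $\eta/\beta=\kappa/c$, $\ 1/(\mu\beta)=\theta/(2\rho)$ and $\hat\rho\le\rho$, the result is

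$$\frac14\mathcal N+\Big(\frac1{4c}-113\Big)\mathcal R\le8\mathcal I+2\mathcal E+8\mathcal V+\frac{9\tau^2}c\,\mathcal C.$$

The claim follows from $\tau\le c\le1/500$. ∎

## C Key Lemmas Related to the Decentralized Setting

### C.1 Consensus Errors

**Lemma C.1.** $\ \mathcal C\lesssim\mathcal I+c^2(\mathcal D+\hat{\mathcal D})$.

*Proof.* Steps 1 and 7 give

$$[z_{t+1}^\perp]\le\lambda[z_t^\perp]+\eta[p_t^\perp],\qquad[p_{t+1}^\perp]\le\lambda[p_t^\perp]+[u_{t+1}-u_t].$$

Since $z_0^\perp=0$, two applications of (11) yield

$$\mathcal C\le\frac\kappa{(1-\lambda)^4}\Big(H_0+\sum_t[u_{t+1}-u_t]^2\Big).\tag{21}$$

On each worker, $u_t=\nabla f^{(k)}(z_t)+M(z_t-\hat z_t)+r_t+s_t$. Hence

$$[u_{t+1}-u_t]\le4L[z_{t+1}-z_t]+3L[\hat z_{t+1}-\hat z_t]+[r_{t+1}-r_t]+[s_{t+1}-s_t].$$

Lemma A.3 gives $[r_{t+1}]^2\le(1-\hat\rho)[r_t]^2+[\hat\zeta_t]^2$, so $\hat\rho\sum_t[r_t]^2\le\sigma^2/B+\sum_t[\hat\zeta_t]^2$. It also gives $[r_{t+1}-r_t]^2=\hat\rho^2[r_t]^2+[\hat\zeta_t]^2$. The same argument applies to $s$, with $s_0=0$. Thus

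$$\sum_t[r_{t+1}-r_t]^2\le\frac{\hat\rho\sigma^2}B+2\sum_t[\hat\zeta_t]^2,\qquad\sum_t[s_{t+1}-s_t]^2\le2\sum_t[\zeta_t]^2.$$

Using (17), $b\ge1$ and $\theta\beta^2\le\eta^2/\kappa$, we obtain

$$\sum_t[u_{t+1}-u_t]^2\lesssim\frac{\tau^2}\kappa(\mathcal D+\hat{\mathcal D})+\hat\rho\Big(\frac{\sigma^2}B+\frac{T\hat\rho\sigma^2}b\Big).$$

Substitute this into (21). Then use $\tau\le c(1-\lambda)^2$ and the last inequality of (10). ∎

### C.2 Gradient Estimation Errors

**Lemma C.2.** $\ \mathcal E+\mathcal V\lesssim\mathcal I+c(\mathcal D+\hat{\mathcal D})$.

*Proof.* By Lemma A.3, $\mathbb E\|\bar r_{t+1}\|^2\le(1-\hat\rho)\mathbb E\|\bar r_t\|^2+[\hat\zeta_t]^2/K$. The same recursion holds for $\bar s$, with $\rho$ and $\zeta_t$. Unrolling both gives

$$\mathcal E\le\frac{T\theta\sigma^2}{KB}+\mathcal V\le\mathcal I+\mathcal V.$$

By (17) and $\hat\rho\le\rho$,

$$\mathcal V\le\frac{2T\theta\hat\rho\sigma^2}{Kb}+\frac{7(\theta L\beta)^2}{Kb\hat\rho}\hat{\mathcal D}+\frac{5\theta\tau^2}{Kb\rho\kappa}\mathcal D.$$

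The coefficient of $\hat{\mathcal D}$ equals $7c$. The coefficient of $\mathcal D$ equals $10\tau\kappa/(cKb)$, which is at most $10c$. ∎

### C.3 Movement

**Lemma C.3.** $\ \mathcal D+\hat{\mathcal D}\lesssim\mathcal N+\mathcal R+\mathcal E+\mathcal C$.

*Proof.* By (12),

$$[z_{t+1}-z_t]^2=\eta^2\mathbb E\|g_t+\pi_t\|^2+[z_{t+1}^\perp-z_t^\perp]^2.$$

Hence $\mathcal D\le2\mathcal R+(2\tau^2+4)\mathcal C$.

Split $\hat{\mathcal D}$ in the same way. By (12) and $\|Dv\|^2\le\theta\|v\|_\theta^2$, the movement of the average contributes at most $4(\mathcal N+\mathcal R+\mathcal E)$.

For the disagreement, Step 2 gives $\hat z_{t+1}^\perp=(I-\Lambda)\hat z_t^\perp+\Lambda z_t^\perp$, with $\hat z_0^\perp=0$. Applying (11) separately to the two blocks gives

$$\sum_t[\hat z_t^\perp]^2\le\sum_t[z_t^\perp]^2.$$

This is the reason the auxiliary variables need no communication. Consequently,

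$$\frac1{\theta\beta^2}\sum_t[\hat z_{t+1}^\perp-\hat z_t^\perp]^2\le\frac{9L^2}\theta\sum_t[z_t^\perp-\hat z_t^\perp]^2\le\frac{36\tau^2}{\theta\kappa}\,\mathcal C\le\mathcal C.\qquad∎$$

## D Proof of Theorem 4.2 and Its Corollaries

*Proof of Theorem 4.2.* Let $\mathcal S=\mathcal N+\mathcal R+\mathcal E+\mathcal V+\mathcal C$. Apply Lemma B.1, then Lemmas C.1 and C.2, and then Lemma C.3:

$$\mathcal S\lesssim\mathcal I+\mathcal E+\mathcal V+\mathcal C\lesssim\mathcal I+c(\mathcal D+\hat{\mathcal D})\lesssim\mathcal I+c\,\mathcal S.$$

Thus $\mathcal S\le C(\mathcal I+c\mathcal S)$ for an absolute constant $C$ independent of $c$. Choose $c=\min\{1/500,1/(2C)\}$. Since $\mathcal S$ is finite, $\mathcal S\le2C\mathcal I$, which proves (7). For the local iterates,

$$\sum_t\frac1K\sum_k\mathbb E\|\nabla f(z_t^{(k)})\|_\theta^2\le2\mathcal N+2\theta L^2\sum_t[z_t^\perp]^2\le2\mathcal N+2\tau^2\mathcal C\lesssim\mathcal I.\qquad∎$$

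From now on $c$ is fixed, and $O(\cdot)$ may depend on it.

*Proof of Corollary 4.3.* Consider (8) for any $b\ge1$. We check that each term of (7) is at most $\epsilon^2$.

- The first is bounded by the choice of $T$.
- The second is at most the first, because $\sigma^2/(\mu KB)\le\epsilon^2/L\le\Delta$.
- The third is at most $\theta\epsilon^2/\kappa$.
- The fourth equals $c\theta^3\tau^2\sigma^2/(\kappa Kb)^2\le c\epsilon^2$.
- The fifth is at most the first, because $\kappa H_0/(1-\lambda)^4\le\kappa L\Delta/(1-\lambda)^2\le\Delta/\beta$.

Since $1/\beta=\kappa L/(c\tau)$,

$$T=O\left(\frac{L\Delta}{\epsilon^2}\Big(\frac{\theta^{3/2}\sigma}{Kb\,\epsilon}+\frac{\kappa^2}{Kb}+\frac\kappa{(1-\lambda)^2}\Big)\right).\tag{22}$$

Each worker draws $B+bT$ samples. Setting $b=1$ gives (9).

For the second statement we use Chebyshev gossip (Scaman et al., 2017). If $\lambda>1/2$, let $C_j$ be the Chebyshev polynomial of degree $j=\lceil(1-\lambda)^{-1/2}\rceil$, and replace $W$ by $C_j(W/\lambda)/C_j(1/\lambda)$. We have $|C_j|\le1$ on $[-1,1]$ and $C_j(1/\lambda)\ge1+j^2(1-\lambda)\ge2$. The new matrix therefore satisfies the conditions of Assumption 3.4 with parameter $1/2$, and applying it costs $j$ rounds. With the stated $b$, (22) gives $T=O(\kappa L\Delta/\epsilon^2)$. Both bounds follow. ∎

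*Proof of Corollary 4.4.* Assumption 3.3 was used only for $r_0$ and for the first bound in (17). Now $r_0=0$.

Fix a worker. Let $\chi_t$ indicate a full-gradient step, and let $\varphi_t=\phi(\hat z_{t+1})-\phi(\hat z_t)$, with $\phi$ as in Lemma A.3. Then $r_{t+1}=(1-\chi_t)(r_t+\varphi_t)$, so

$$\hat\zeta_t=(\hat\rho-\chi_t)r_t+(1-\chi_t)\varphi_t.$$

These innovations still have conditional mean zero and are conditionally independent across workers. Moreover,

$$[\hat\zeta_t]^2\le\hat\rho[r_t]^2+[\varphi_t]^2,\qquad[r_{t+1}]^2\le(1-\hat\rho)[r_t]^2+[\varphi_t]^2.$$

Summing gives $\sum_t[\hat\zeta_t]^2\le2\sum_t[\varphi_t]^2\le2L^2\theta\beta^2\hat{\mathcal D}/b$. Thus Lemma A.3, and hence Theorem 4.2, holds with $\sigma=0$.

Take $b=1$, $T=\lceil\Delta/(\beta\epsilon^2)\rceil$ and

$$\eta L=\min\Big\{c(1-\lambda)^2,\ \frac{c^2K}\kappa,\ \frac\kappa\theta\sqrt{\frac KN}\Big\}.$$

The two remaining terms of (7) are at most $\epsilon^2$, as before. Also $\hat\rho\le1/N$, so an iteration costs $O(1)$ component gradients in expectation. The total per worker is $N+O(T)$, which is the stated bound. ∎

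## E Proof of Theorem 4.5

The notation in this section is local. We use the randomly rotated hard instances of Arjevani et al. (2023, Section 4), with failure probability $1/2$.

**Lemma E.1.** *(Arjevani et al., 2023) There is an absolute constant $C_0\ge1$ with the following property. For all integers $n\ge4$, $q\ge1$ and every $p\in(0,1]$, there are a dimension, a random index $U$, and functions $H_U$ with unbiased gradient oracles $g_U$ such that:*

1. *$H_U(0)-\inf H_U\le C_0n$, and $\nabla H_U$ is $C_0$-Lipschitz.*
2. *$g_U$ has variance at most $C_0^2/p$, and $\mathbb E\|g_U(v;\xi)-g_U(v';\xi)\|^2\le C_0^2\|v-v'\|^2/p$.*
3. *For any randomized algorithm that queries $q$ points per sample, with probability at least $1/2$ all points queried in the first $n/(4p)$ rounds satisfy $\|\nabla H_U\|\ge1/2$.*

*Proof of Theorem 4.5.* Set

$$\nu=\frac{17\epsilon}{\sqrt\theta},\qquad\ell=\frac{2\sigma}L,\qquad p=\Big(\frac{C_0\nu}\sigma\Big)^2,\qquad n=\Big\lfloor\frac\Delta{4C_0\nu\ell}\Big\rfloor,\qquad\alpha=\frac{\sqrt\theta}4.$$

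For small enough $c'$, the hypothesis on $\epsilon$ ensures $C_0\nu/\ell\le\mu$, $\ p\le1$ and $n\ge8$. Start at $z_0=0$, and give every worker the function

$$f(x,y)=h(y)-\mu\|y-\alpha x\|^2,\qquad h(y)=\nu\ell\,H_U(y/\ell).$$

The oracle uses $\nu g_U(y/\ell;\xi)$ in place of $\nabla h(y)$ and differentiates the quadratic exactly.

*The instance is admissible.* The variance is at most $\nu^2C_0^2/p=\sigma^2$. The stochastic part has mean-squared Lipschitz constant at most $\nu C_0/(\ell\sqrt p)=L/2$. The quadratic contributes $2\mu(1+\alpha^2)\le L/4+L/8$. Thus Assumptions 3.1 and 3.3 hold. Since $h$ is $\mu$-smooth, $f(x,\cdot)$ is $\mu$-strongly concave.

Let $\Delta_h=h(0)-\inf h$, so that $\Delta_h\le C_0n\nu\ell\le\Delta/4$. Smoothness gives $\|\nabla h(0)\|^2\le2\mu\Delta_h$. We also have

$$\Phi(x)\ge h(\alpha x)\ge\inf h,\qquad\Phi(0)\le h(0)+\frac{\|\nabla h(0)\|^2}{2\mu},\qquad\nabla f(0)=(0,\nabla h(0)).$$

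Hence Assumption 3.2 holds, and the left side of (3) is at most $4\Delta_h\le\Delta$.

*Stationarity transfers to $h$.* At every point, $\nabla h(y)=\nabla_yf(x,y)+\nabla_xf(x,y)/\alpha$. By Cauchy–Schwarz,

$$\|\nabla h(y)\|^2\le\frac{17}\theta\|\nabla f(x,y)\|_\theta^2.$$

Suppose an algorithm draws at most $n/(8p)$ samples in total. List the samples of all workers in the order in which they are drawn. This gives a single randomized algorithm for $H_U$, because a query at $(x,y)$ is answered by one query at $y/\ell$. Treat the output as one further query. There are at most $n/(8p)+1\le n/(4p)$ rounds.

By Lemma E.1, the output satisfies $\|\nabla h(y)\|\ge\nu/2$ with probability at least $1/2$. Therefore, for some fixed $U$,

$$\mathbb E\|\nabla f(x,y)\|_\theta^2\ge\frac\theta{17}\cdot\frac{\nu^2}8=\frac{17}8\epsilon^2>2\epsilon^2.$$

So the output is not $(\epsilon,\epsilon/\sqrt\theta)$-stationary. Finally,

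$$\frac n{8p}=\Omega\Big(\frac{L\Delta\sigma}{\nu^3}\Big)=\Omega\Big(\frac{\theta^{3/2}L\Delta\sigma}{\epsilon^3}\Big).\qquad∎$$
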